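\documentclass{autart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dh}{\widehat D}
\newcommand{\eps}{\varepsilon}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\bullet$}}

\begin{document}
\begin{frontmatter}

\title{The Exact Error Tolerance of Self-triggered Pursuit with Memory in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pursuer of unit speed chases an evader of speed at most $\nu<1$ in the plane and decides for itself when to sample the evader's position. Each sample may be adversarially wrong by a fraction $\beta\in(0,1)$ of the measured separation. We ask whether remembering past samples raises the error that the pursuer can tolerate, and we determine by exactly how much. Capture can be guaranteed for every positive capture radius if and only if $\nu<\beta/\arcsin\beta$. In contrast, steering toward the latest estimate requires $\nu<\sqrt{1-\beta^2}$, whatever the triggering rule. In particular, an evader with $\nu\le 2/\pi$ can be captured for every $\beta<1$. Explicit self-triggered policies with finite memory cover the whole feasible range, and we find the optimal worst-case capture time in the limit of small capture radius. For a constant error bound $\gamma$, the least capture radius is asymptotic to $\gamma/\sqrt{6(1-\nu)}$ as $\nu\to1$. At equal speeds, the optimal worst-case separation at time $t$ is $(\gamma^2t/2)^{1/3}+O(1)$, which gives the sharp constant in Rote's cube-root law.
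\end{abstract}

\end{frontmatter}

\section{Introduction}\label{se:intro}

This paper concerns a single pursuer that must catch a single evader using occasional, inaccurate measurements. In the self-triggered framework of \citet{ANP:15}, each measurement places the evader in a disc, and the pursuer computes how long it may sleep before the next one. That work gives an error level below which capture is guaranteed. It observes separately that old estimates shrink the set of possible evader positions, and uses this to lengthen the sleep. Together, the two results raise a question: does memory change \emph{whether} the evader can be caught, and what is the largest error that a pursuer with memory can tolerate?

\paragraph*{Literature review:}
For exact samples, \citet{Maity:23} improves the sample count of \citet{ANP:15} by sending the pursuer to the last observed position. For relative error $\beta$ and speed ratio $\nu$, \citet{ANP:15} guarantee capture when
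\begin{equation}\label{eq:p}
\beta<p(\nu)=\frac{(1-\nu)\sqrt{1-\nu^2}-2(1-\nu)^2}{5\nu-3},
\end{equation}
a bound of order $(1-\nu)^{3/2}$ as $\nu\to1$. For a constant error $\gamma$, they require a capture radius above $\gamma/p(\nu)$.

The closest earlier results assume continuous sensing. \citet{KS:13} study an equivalent relative error model, for which they also point to capture-time bounds of Kuntsevich et al. They show that heading for the current estimate keeps the separation from growing if $\nu\le\sqrt{1-\beta^2}$. For $\beta\le1/2$ they prove a lower bound on the speed advantage needed, using an evader that repeatedly chooses between two indistinguishable paths. A constant factor separates the two bounds. For constant error and equal speeds, \citet{Rote:03} shows that the optimal separation grows like $\Theta(t^{1/3})$. \citet{VI:14} study adversarial errors in the bearing, also at equal speeds.

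We borrow two general ideas. Propagating the set of states consistent with the data is classical set-membership estimation \citep{BR:71}. The average of a support function over all directions, which is proportional to the mean width, serves as a potential in chasing nested convex bodies \citep{BKLLS:20}.

\paragraph*{Contribution:}
We close the gap between the necessary and the sufficient speed in the plane, for every $\beta\in(0,1)$. The critical speed ratio for guaranteed capture is $\beta/\arcsin\beta$ (Theorem~\ref{thm:main}). This is strictly larger than the value $\sqrt{1-\beta^2}$ of \citet{KS:13}, although our pursuer takes only finitely many samples. We also determine the optimal capture time up to a term proportional to the capture radius. For constant error, we obtain the sharp constants for nearly equal speeds (Theorem~\ref{thm:radius}) and for equal speeds (Theorem~\ref{thm:rote}).

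Both sides of each result come from one potential. We average the support function of the set of possible evader positions over an \emph{arc} of directions, and maximize over the position of the arc. When the arc is wider than the angle subtended by the error disc, the pursuer can lower this potential at a fixed rate. When the two angles are equal, the sensor always has an admissible answer that leaves the potential unchanged.

\paragraph*{Organization:}
Section~\ref{se:statement} sets up the game. Section~\ref{se:design} constructs the pursuit policy. Section~\ref{se:error} proves that no policy tolerates more error, and then treats constant error. Section~\ref{se:memory} examines the role of memory, and Section~\ref{se:numbers} compares the bounds numerically. Two geometric lemmas are proved in the Appendix.

\paragraph*{Notation:}
We identify the plane with $\mathbb C$, with Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The closed disc with center $y$ and radius $r$ is $B(y,r)$, and sums of sets are Minkowski sums. For a nonempty compact set $K$, let $\rho(K)=\max_{x\in K}\|x\|$. We write $\sigma_\omega=(\sin\omega)/\omega$. This decreases from $1$ to $2/\pi$ as $\omega$ runs over $(0,\pi/2)$.

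\section{Problem statement}\label{se:statement}

The pursuer $r_p(t)$ and the evader $r_e(t)$ move in the plane with $\|\dot r_p\|\le1$ and $\|\dot r_e\|\le\nu$. We assume $0\le\nu<1$, except in Theorem~\ref{thm:rote}. The separation is $D(t)=\|r_e(t)-r_p(t)\|$.

At times $0=t_0<t_1<\cdots$ the pursuer receives an estimate $y_k$ of the relative position $x_k=r_e(t_k)-r_p(t_k)$. The measured separation is $\Dh_k=\|y_k\|$, and the first estimate $y_0\ne0$ is part of the initial data. Following \citet{ANP:15}, we consider two error models:
\begin{align}
\|x_k-y_k\|&\le\beta\Dh_k &&\text{(relative error)},\label{eq:rel}\\
\|x_k-y_k\|&\le\gamma &&\text{(constant error)}.\label{eq:abs}
\end{align}
The pursuer knows $\nu$ and the error bound. Model~\eqref{eq:rel} is in force unless we say otherwise, and we write
\[
\beta=\sin\alpha,\qquad 0<\alpha<\pi/2 .
\]
Expanding the squares shows that
\begin{equation}\label{eq:equiv}
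\|x-y\|\le\beta\|y\|\iff\|x-(1-\beta^2)y\|\le\beta\|x\| .
\end{equation}
So an error relative to the true separation, as in \citet{KS:13}, gives the same model once the estimate is rescaled.

A \emph{policy} assigns to each history $y_0,\dots,y_k$ a sleep duration $\phi_k=t_{k+1}-t_k\in(0,\infty]$ and a path for the pursuer to follow during the sleep. Let $t_\infty=\sup_k t_k$. A \emph{play} of the policy is an admissible evader path on $[0,t_\infty)$ together with admissible estimates. Given a capture radius $\eps>0$, the policy \emph{guarantees capture} if every play has a time $t<t_\infty$ with $D(t)\le\eps$. The first such time is $T_{\rm cap}$. All guarantees are thus worst-case over both the evader and the errors. Our aim is to find the pairs $(\nu,\beta)$ for which capture can be guaranteed for every $\eps>0$.

\section{Design of Memory-aware Update Law}\label{se:design}

\subsection{Averaged Separation}

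Let $K$ be a nonempty compact set, thought of as the possible positions of the evader relative to the pursuer. Its support function is $h_K(\theta)=\max_{x\in K}\ip{x}{e^{i\theta}}$. For $\omega\in(0,\pi/2)$, define
\[
H_K(a)=\frac1{2\omega}\int_{a-\omega}^{a+\omega}h_K(\theta)\,d\theta,\qquad
\Phi_\omega(K)=\max_a H_K(a).
\]
We call $\Phi_\omega(K)$ the \emph{averaged separation}. It is monotone under inclusion. The average of $e^{i\theta}$ over $[a-\omega,a+\omega]$ is $\sigma_\omega e^{ia}$, so for every vector $q$ and every $r\ge0$,
\begin{equation}\label{eq:shift}
H_{K-q+B(0,r)}(a)=H_K(a)-\sigma_\omega\ip{q}{e^{ia}}+r .
\end{equation}
In particular, $\Phi_\omega(B(y,r))=\sigma_\omega\|y\|+r$. Comparing $K$ with a farthest point of $K$ and with $B(0,\rho(K))$ gives
\begin{equation}\label{eq:compare}
\sigma_\omega\,\rho(K)\le\Phi_\omega(K)\le\rho(K).
\end{equation}

By~\eqref{eq:shift}, the pursuer's motion cannot lower $\Phi_\omega$ at a rate above $\sigma_\omega$. The next lemma, proved in Appendix~\ref{ap:descent}, says when this rate is attained. Call $K$ \emph{$\omega$-narrow} if it lies in an open sector $\{re^{i\theta}: r>0,\ |\theta-\theta_0|<\omega\}$ for some $\theta_0$.

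\begin{lemma}[Exact Descent]\label{lem:descent}
Let $a$ maximize $H_K$ and let $\tau>0$. If $K-se^{ia}$ is $\omega$-narrow for every $s\in[0,\tau)$, then
\[
\Phi_\omega(K-se^{ia})=\Phi_\omega(K)-\sigma_\omega s,\qquad s\in[0,\tau].
\]
\end{lemma}

\subsection{Self-triggered Policy for Pursuer}

Suppose that $\nu<\sigma_\alpha$, and fix $\omega\in(\alpha,\pi/2)$ with $\nu<\sigma_\omega$. The pursuer starts from $K_0=B(y_0,\beta\Dh_0)$. At time $t_k$ it chooses
\begin{equation}\label{eq:policy}
a_k\in\operatorname*{argmax}_a H_{K_k}(a),\qquad
\phi_k=\Bigl(1-\frac{\beta}{\sin\omega}\Bigr)\Dh_k ,
\end{equation}
and holds the velocity $e^{ia_k}$ for the duration $\phi_k$. It then samples and sets
\begin{equation}\label{eq:update}
\begin{split}
K_{k+1}={}&\bigl(K_k-\phi_ke^{ia_k}+B(0,\nu\phi_k)\bigr)\\
&\cap B(y_{k+1},\beta\Dh_{k+1}).
\end{split}
\end{equation}
By induction, $x_k\in K_k$. If $\Dh_k=0$, the evader has been captured and the policy stops.

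\begin{proposition}[Decreasing Averaged Separation]\label{prop:decrease}
Under~\eqref{eq:policy}--\eqref{eq:update}, the numbers $V_k=\Phi_\omega(K_k)$ satisfy
\begin{align*}
V_{k+1}&\le V_k-(\sigma_\omega-\nu)\phi_k,\\
\sigma_\omega D(t_k+s)&\le V_k-(\sigma_\omega-\nu)s,\qquad s\in[0,\phi_k].
\end{align*}
\end{proposition}

\begin{pf}
For $s<\phi_k$, the set $K_k-se^{ia_k}$ lies in a disc of radius $\beta\Dh_k$ whose center has norm greater than $\beta\Dh_k/\sin\omega$. Such a disc is $\omega$-narrow. Lemma~\ref{lem:descent} and~\eqref{eq:shift} now give, for $s\in[0,\phi_k]$,
\[
\Phi_\omega\bigl(K_k-se^{ia_k}+B(0,\nu s)\bigr)=V_k-(\sigma_\omega-\nu)s .
\]
The set on the left contains the true relative position at time $t_k+s$, and for $s=\phi_k$ it contains $K_{k+1}$. The claims follow from monotonicity and~\eqref{eq:compare}. \qed
\end{pf}

\subsection{Capture Time \& Number of Samples}

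\begin{theorem}[Capture with Finitely Many Samples]\label{thm:capture}
Let $\alpha<\omega<\pi/2$, $\nu<\sigma_\omega$ and $0<\eps<\Dh_0$. The policy~\eqref{eq:policy}--\eqref{eq:update} guarantees capture, with
\[
T_{\rm cap}\le\frac{(\sigma_\omega+\beta)\Dh_0-\sigma_\omega\eps}{\sigma_\omega-\nu}.
\]
The number of samples after the initial one is at most
\[
n_{\max}=\left\lceil\frac{1}{\log(1/\lambda)}\log\frac{(\sigma_\omega+\beta)\Dh_0}{\sigma_\omega\eps}\right\rceil,
\]
where
\[
\lambda=1-\frac{\sigma_\omega-\nu}{\sigma_\omega+\beta}\Bigl(1-\frac\beta{\sin\omega}\Bigr)\in(0,1).
\]
\end{theorem}

\begin{pf}
Since $K_k\subseteq B(y_k,\beta\Dh_k)$, we have $V_k\le(\sigma_\omega+\beta)\Dh_k$, with equality for $k=0$. With~\eqref{eq:policy} and Proposition~\ref{prop:decrease}, this gives $V_{k+1}\le\lambda V_k$. Hence
\begin{equation}\label{eq:geometric}
\sigma_\omega D(t_k)\le\lambda^k(\sigma_\omega+\beta)\Dh_0 ,
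\end{equation}
and capture occurs no later than $t_{n_{\max}}$. Summing the inequalities of Proposition~\ref{prop:decrease} gives $\sigma_\omega D(t)\le V_0-(\sigma_\omega-\nu)t$. If $T_{\rm cap}>0$, then $D(T_{\rm cap})=\eps$, and the time bound follows. \qed
\end{pf}

\section{Maximum Allowable Error in Evader's Estimate}\label{se:error}

We now turn to arbitrary policies. Among all possible evader positions, only those that support $K$ in the directions of a maximizing arc contribute to the averaged separation. The second-order condition for the maximum forces these positions to fit in a single admissible error disc. This is the content of the next lemma, proved in Appendix~\ref{ap:report}.

\begin{lemma}[Lossless Estimate]\label{lem:report}
Let $\beta=\sin\alpha$. For every nonempty compact set $K$ there are a point $y$ and a nonempty compact set $F\subseteq K\cap B(y,\beta\|y\|)$ such that $\Phi_\alpha(F)=\Phi_\alpha(K)$ and
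\[
(1-\beta^2)\|y\|\le\|x\|\le\|y\|,\qquad x\in F .
\]
\end{lemma}

By~\eqref{eq:compare} we have $\Phi_\alpha(F)\le\|y\|$, and therefore
\begin{equation}\label{eq:far}
\|x\|\ge(1-\beta^2)\,\Phi_\alpha(F),\qquad x\in F .
\end{equation}

\subsection{Relative Error}

\begin{proposition}[Evasion]\label{prop:evade}
For every policy and every $\delta>0$ there is a play in which, for all $t<t_\infty$,
\[
D(t)\ge(1-\beta^2)\bigl[(\sigma_\alpha+\beta)\Dh_0+(\nu-\sigma_\alpha)t\bigr]-\delta .
\]
\end{proposition}

\begin{pf}
We first construct the estimates, and then an evader path consistent with them.

Put $s_0=0$ and $G_0=B(y_0,\beta\Dh_0)$. Given $s_j$ and $G_j$, apply Lemma~\ref{lem:report} to $G_j$ to obtain a set $F_j$ and a point $z_j$. If $s_j>0$ is a sampling time, report $z_j$ to the pursuer. The estimates reported so far determine the next sampling time and the pursuer's path until then. Let $s_{j+1}$ be the smaller of that time and $s_j+\delta/3$. With $\Delta_j=s_{j+1}-s_j$ and $q_j=r_p(s_{j+1})-r_p(s_j)$, put
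\[
G_{j+1}=F_j-q_j+B(0,\nu\Delta_j).
\]
Every sampling time is one of the $s_j$, and $s_j\to t_\infty$.

Since $\|q_j\|\le\Delta_j$, evaluating~\eqref{eq:shift} at a maximizer of $H_{F_j}$ gives
\begin{equation}\label{eq:growth}
\Phi_\alpha(G_{j+1})\ge\Phi_\alpha(F_j)+(\nu-\sigma_\alpha)\Delta_j .
\end{equation}
As $\Phi_\alpha(F_j)=\Phi_\alpha(G_j)$, it follows that
\begin{equation}\label{eq:total}
\Phi_\alpha(F_j)\ge(\sigma_\alpha+\beta)\Dh_0+(\nu-\sigma_\alpha)s_j .
\end{equation}

Let $E_j=r_p(s_j)+F_j$. Each point of $E_{j+1}$ is within $\nu\Delta_j$ of some point of $E_j$. Tracing backward, we obtain arbitrarily long finite sequences $\xi_j\in E_j$ with $\|\xi_{j+1}-\xi_j\|\le\nu\Delta_j$. The sets $E_j$ are compact, so a diagonal argument yields an infinite such sequence. Let the evader be at $\xi_j$ at time $s_j$ and move linearly in between.

This path is admissible. So are the estimates, because $F_0\subseteq G_0$ and $F_j\subseteq B(z_j,\beta\|z_j\|)$. By~\eqref{eq:far} and~\eqref{eq:total}, the claimed inequality holds at each $s_j$ without the term $\delta$. Its left side is $2$-Lipschitz in $t$, its right side is $1$-Lipschitz, and $\Delta_j\le\delta/3$. It therefore holds for all $t<t_\infty$. \qed
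\end{pf}

\begin{theorem}[Exact Error Tolerance]\label{thm:main}
Consider relative error $\beta\in(0,1)$, and let $\sigma=\beta/\arcsin\beta$ and $V=(\sigma+\beta)\Dh_0$.
\begin{itemize}
\item[(i)] If $\nu<\sigma$, capture can be guaranteed for every $\eps>0$. For $\eps<\Dh_0$, the infimum $T^*$ over policies of the worst-case capture time satisfies
\[
\frac{V-\eps/(1-\beta^2)}{\sigma-\nu}\le T^*\le\frac{V-\sigma\eps}{\sigma-\nu}.
\]
\item[(ii)] If $\nu\ge\sigma$, no policy guarantees capture for any $\eps<(1-\beta^2)V$.
\end{itemize}
\end{theorem}

\begin{pf}
Note that $\sigma=\sigma_\alpha$. Theorem~\ref{thm:capture} gives capture in (i), and letting $\omega\downarrow\alpha$ gives the upper bound. The lower bound and (ii) follow from Proposition~\ref{prop:evade} by taking $\delta$ arbitrarily small. \qed
\end{pf}

The tolerable errors are therefore exactly those with $\beta<\beta^*(\nu)$. Here $\beta^*(\nu)=1$ for $\nu\le2/\pi$, and otherwise $\beta^*(\nu)$ is the solution of $\beta/\arcsin\beta=\nu$. From $\sigma_\alpha=1-\alpha^2/6+O(\alpha^4)$ we get, as $\nu\to1$,
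\begin{equation}\label{eq:asym}
\beta^*(\nu)=\sqrt{6(1-\nu)}\,\bigl(1+O(1-\nu)\bigr).
\end{equation}

\begin{remark}[Cost of Noise]
{\rm As $\eps\to0$, the time $T^*$ tends to $(\sigma+\beta)\Dh_0/(\sigma-\nu)$. With exact sensing, the worst-case time from the farthest point of $K_0$ would be $(1+\beta)\Dh_0/(1-\nu)$. The effect of the noise is to replace $1$ by $\sigma$ in this formula.}\oprocend
\end{remark}

\begin{remark}[Continuous Sensing]
{\rm Continuous sensing does not move the threshold. If $\nu>\sigma_\alpha$, choose $\alpha'<\alpha$ with $\nu>\sigma_{\alpha'}$, and run the construction of Proposition~\ref{prop:evade} with $\alpha'$ on a grid of fixed spacing $\Delta$. The norms $\|z_j\|$ are bounded away from zero, so for small $\Delta$,
\[
\|z_j\|\sin\alpha'+\nu\Delta\le\beta(\|z_j\|-\Delta)\quad\text{for all }j.
\]
The sensor may then keep reporting the point $r_p(s_j)+z_j$ until the next grid time, and the separation tends to infinity. Hence the critical speedup in the planar, obstacle-free model of \citet{KS:13} is $(\arcsin\beta)/\beta$.}\oprocend
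\end{remark}

\begin{remark}[Bearing-only Sensing]
{\rm Suppose the sensor gives only a direction within angle $\alpha$ of the true bearing, and an upper bound on $D(0)$ is known. Proposition~\ref{prop:evade} still applies, since the direction of $y_k$ is such a measurement. Conversely, let the pursuer intersect its set with the measured sector and with $\{\|x\|\ge\eps\}$, and sleep for the fixed time $\eps\sin(\omega-\alpha)$. A shorter displacement changes each bearing by less than $\omega-\alpha$, so Lemma~\ref{lem:descent} applies. The nonnegative quantity $\Phi_\omega$ then drops by a fixed amount per sample until capture. The condition for capture is again $\nu<(\sin\alpha)/\alpha$.}\oprocend
\end{remark}

\subsection{Constant Error}

Under model~\eqref{eq:abs}, let $\eps^*$ be the infimum of the radii for which capture can be guaranteed from every initial estimate.

\begin{theorem}[Least Capture Radius]\label{thm:radius}
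Consider constant error $\gamma>0$ and write $\beta^*=\beta^*(\nu)$. For every $\nu<1$ we have $\eps^*\le\gamma/\beta^*$. For $2/\pi<\nu<1$ we also have
\[
\eps^*\ge\nu\bigl(1-(\beta^*)^2\bigr)^2\,\frac{\gamma}{\beta^*}.
\]
Consequently, as $\nu\to1$,
\[
\eps^*=\frac{\gamma}{\sqrt{6(1-\nu)}}+O\bigl(\gamma\sqrt{1-\nu}\bigr).
\]
\end{theorem}

\begin{pf}
Let $\eps>\gamma/\beta^*$ and put $\beta=\gamma/\eps<\beta^*$. Until capture, $\|x_k-y_k\|\le\gamma\le\beta\|x_k\|$. By~\eqref{eq:equiv}, $y_k/(1-\beta^2)$ is then an admissible estimate for model~\eqref{eq:rel}. The policy~\eqref{eq:policy}--\eqref{eq:update}, fed with these estimates, achieves capture by Theorem~\ref{thm:capture}.

For the lower bound, take any $\alpha\in(0,\pi/2)$, let $\beta=\sin\alpha$, and put
\[
L(\alpha)=\sigma_\alpha(1-\beta^2)\gamma/\beta .
\]
Run the construction of Proposition~\ref{prop:evade} from $G_0=B(y_0,\gamma)$, with one change. Whenever $\beta\|z_j\|>\gamma$, pick a point $x\in F_j$, replace $F_j$ by $\{x\}$, and replace $z_j$ by $x$. All estimates now satisfy~\eqref{eq:abs}. At a changed step, Lemma~\ref{lem:report} gives $\Phi_\alpha(\{x\})=\sigma_\alpha\|x\|\ge L(\alpha)$, and~\eqref{eq:far} holds trivially. With~\eqref{eq:growth}, every step therefore satisfies
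\begin{equation}\label{eq:capped}
\Phi_\alpha(F_{j+1})\ge\min\{L(\alpha),\ \Phi_\alpha(F_j)+(\nu-\sigma_\alpha)\Delta_j\}.
\end{equation}

Now choose $\alpha$ with $\sigma_\alpha=\nu$, so that $\beta=\beta^*$, and take $\Dh_0$ so large that $\Phi_\alpha(G_0)\ge L(\alpha)$. Then $\Phi_\alpha(F_j)\ge L(\alpha)$ for all $j$, and the resulting play has $D(t)\ge(1-\beta^2)L(\alpha)-\delta$ throughout. Since $\delta$ is arbitrary, the lower bound follows. The last claim follows from~\eqref{eq:asym}. \qed
\end{pf}

At equal speeds the separation grows, and we let the arc shrink as it does.

\begin{theorem}[Equal Speeds]\label{thm:rote}
Consider constant error $\gamma>0$ and $\nu=1$. There is a constant $C$, depending only on $\gamma$ and $\Dh_0$, with the following properties.
\begin{itemize}
\item[(i)] Some policy with sampling period $\gamma$ ensures $D(t)\le(\gamma^2t/2)^{1/3}+C$ for all $t$ in every play.
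\item[(ii)] Every policy has a play with $D(t)\ge(\gamma^2t/2)^{1/3}-C$ for all $t<t_\infty$.
\end{itemize}
\end{theorem}

\begin{pf}
Rescale length and time so that $\gamma=1$. For $n\ge2$ let $\alpha_n=\arcsin(1/n)$ and
\[
c_n=\sigma_{\alpha_n}=1-\frac1{6n^2}+O(n^{-4}).
\]
In both parts, time is divided into consecutive stages. Stage $n$ uses the potential $\Phi_{\alpha_n}$ and lasts $6n^2+O(n)$. Every time $t$ in stage $n$ then satisfies $t=2n^3+O(n^2)$, that is, $n=(t/2)^{1/3}+O(1)$. So it suffices to compare $D(t)$ with $n$.

(i) The pursuer takes $\phi_k=1$ and maintains $K_k$ as in~\eqref{eq:update}, with error discs $B(y_k,1)$. In stage $n$ it steers as in~\eqref{eq:policy} with $\omega=\alpha_n$. If $\Dh_k\ge n+1$, then $K_k-se^{ia_k}$ is $\alpha_n$-narrow for $s<1$, and Lemma~\ref{lem:descent} applies. Otherwise $\rho(K_k)\le n+2$, and so $\rho(K_{k+1})\le n+4$. In either case,
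\[
\Phi_{\alpha_n}(K_{k+1})\le\max\{n+4,\ \Phi_{\alpha_n}(K_k)+1-c_n\}.
\]
Let stage $n$ consist of
\[
N_n=\left\lfloor\frac{c_n(n+5)-(n+4)}{1-c_n}\right\rfloor=6n^2+O(n)
\]
steps. If $\rho(K_k)\le n+4$ at its start, then $\Phi_{\alpha_n}(K_k)\le c_n(n+5)$ up to its end. By~\eqref{eq:compare}, $\rho(K_k)\le n+5$, which is the starting condition for stage $n+1$. Begin with a stage $n_0$ so large that $\rho(K_0)\le n_0+4$ and $N_n\ge1$ for all $n\ge n_0$. Then $D(t)\le n+7$ throughout stage $n$.

(ii) Put $L_1=0$ and, for $n\ge2$,
\[
L_n=L(\alpha_n)=c_n(n-1/n)=n+O(1/n).
\]
This sequence is increasing. Start from $F_0=\{y_0\}$. In stage $n\ge2$, use the construction of Theorem~\ref{thm:radius} with $\alpha=\alpha_n$ and $\delta=1$, adding the stage endpoints to the grid. Let the stage last
\[
\frac{L_n-c_nL_{n-1}}{1-c_n}=6n^2+O(n).
\]
Suppose that $\rho(F_j)\ge L_{n-1}$ at its start, as is true for $n=2$. Then $\Phi_{\alpha_n}(F_j)\ge c_nL_{n-1}$ by~\eqref{eq:compare}. By~\eqref{eq:capped}, this bound persists during the stage, and at its end $\rho(F_j)\ge\Phi_{\alpha_n}(F_j)\ge L_n$. The induction therefore continues. The compactness argument of Proposition~\ref{prop:evade} gives a single play passing through all the sets $F_j$. By~\eqref{eq:far}, it has $D(t)\ge n-O(1)$ throughout stage $n$. \qed
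\end{pf}

\section{Role of Memory}\label{se:memory}

We return to relative error. In \citet{ANP:15}, past estimates affect the sleep duration, while the heading points to the latest estimate. No use of memory of this kind can reach the threshold of Theorem~\ref{thm:main}.

\begin{proposition}[Memoryless Steering]\label{prop:memoryless}
Suppose that the pursuer's velocity on $[t_k,t_{k+1})$ is $U(y_k)$, where $\|U\|\le1$ and $U(e^{i\theta}y)=e^{i\theta}U(y)$ for all $\theta$ and $y$. The sleep durations may depend on the whole history. If $\nu\ge\sqrt{1-\beta^2}$, there is a play with $D(t)\ge\sqrt{1-\beta^2}\,\Dh_0$ for all $t<t_\infty$.
\end{proposition}

\begin{pf}
Let $x_k=du$, with $d>0$ and $\|u\|=1$. Both estimates $y^\pm=x_ke^{\pm i\alpha}/\cos\alpha$ satisfy~\eqref{eq:rel}, and
\[
U(y^+)+U(y^-)=2\cos\alpha\;U(x_k/\cos\alpha).
\]
So one of them has $\ip{U(y^\pm)}{u}\le\cos\alpha\le\nu$. Report that one, and let the evader move with velocity $\nu u$. Then $D(t)\ge\ip{r_e(t)-r_p(t)}{u}\ge d$ until the next sample. At time $0$, take $d=\Dh_0\cos\alpha$ and rotate the configuration so that the chosen estimate equals $y_0$. \qed
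\end{pf}

When memory is used for steering, a finite amount is enough.

\begin{proposition}[Finite Memory]\label{prop:window}
Let $\nu<\beta/\arcsin\beta$. There is an integer $m$, depending only on $\nu$ and $\beta$, such that a policy retaining at most the last $m$ estimates, and its own motion since they were taken, guarantees capture for every $\Dh_0$ and every $\eps>0$.
\end{proposition}

\begin{pf}
Take $\omega$ and $\lambda$ as in Theorem~\ref{thm:capture}, and choose $m$ with
\[
\lambda^m(\sigma_\omega+\beta)\le\sigma_\omega(1-\beta)/2 .
\]
Run the policy~\eqref{eq:policy}--\eqref{eq:update}, but reset $K_k$ to $B(y_k,\beta\Dh_k)$ whenever $m$ divides $k$. Since $D(t_m)\ge(1-\beta)\Dh_m$, inequality~\eqref{eq:geometric} gives $\Dh_m\le\Dh_0/2$. The same holds for each later block of $m$ samples. As $D(t_k)\le(1+\beta)\Dh_k$, capture occurs after finitely many blocks. \qed
\end{pf}

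\section{Numerical Comparison}\label{se:numbers}

Table~\ref{tab:compare} evaluates three bounds on the relative error: the sufficient condition~\eqref{eq:p}, the limit for memoryless steering from Proposition~\ref{prop:memoryless}, and the exact tolerance. By~\eqref{eq:asym}, the ratio of the last two tends to $\sqrt3$ as $\nu\to1$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\nu$ & $p(\nu)$ & $\sqrt{1-\nu^2}$ & $\beta^*(\nu)$\\ \hline
0.50 & 0.1340 & 0.866 & 1\\
0.70 & 0.0685 & 0.714 & 0.987\\
0.80 & 0.0400 & 0.600 & 0.905\\
0.90 & 0.0157 & 0.436 & 0.708\\
0.99 & 0.0006 & 0.141 & 0.243\\ \hline
\end{tabular}
\caption{Bounds on the tolerable relative error.}\label{tab:compare}
\end{center}
\end{table}

For example, let $\nu=0.9$ and $\beta=0.5$. Steering toward the latest estimate fails under every triggering rule. Our policy with $\sin\omega=0.6$ sleeps for $\Dh_k/6$ after each sample and captures within time $44.3\,\Dh_0$. As $\omega\downarrow\alpha$ and $\eps\to0$, the guarantee approaches the optimal value of about $26.5\,\Dh_0$, at the price of more samples.

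For constant error, the simulations of \citet{ANP:15} use $\nu=0.5$ and $\gamma=0.1$, and their bound calls for a capture radius of about $0.75$. By Theorem~\ref{thm:radius}, any radius above $0.1$ suffices.

\section{Conclusions}\label{se:conclusions}

In the plane, under worst-case relative error $\beta$, capture can be guaranteed for every capture radius exactly when $\nu<\beta/\arcsin\beta$. Finitely many samples and finite memory suffice when past estimates are used to choose the heading. The same potential gives the optimal capture time as the capture radius vanishes, and the sharp constants for constant error at equal and nearly equal speeds. We have not determined the threshold in three or more dimensions, the least number of samples near the threshold, or the exact value of $\eps^*$ at a fixed $\nu$. Our lower bounds concern sure capture, and leave open whether a randomized pursuer that may fail with small probability can tolerate more error.

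\appendix

\section{Derivation of the Descent Rate}\label{ap:descent}

We prove Lemma~\ref{lem:descent}. Since $h_K$ is continuous, $H_K$ is continuously differentiable, with
\begin{equation}\label{eq:deriv}
2\omega H_K'(a)=h_K(a+\omega)-h_K(a-\omega).
\end{equation}

We first show that if $K$ is $\omega$-narrow, then $H_K$ has at most two critical points on the circle. Rotate so that $\theta_0=0$. Then $K^-=e^{-i\omega}K$ lies in the open lower half-plane and $K^+=e^{i\omega}K$ lies in the open upper half-plane. By~\eqref{eq:deriv},
\[
2\omega H_K'=h_{K^-}-h_{K^+}.
\]
At the angles $\pm\pi/2$ these two support functions have opposite signs, so neither angle is critical. Every other direction is a positive multiple of $\eta+it$, with $\eta\in\{1,-1\}$ and $t\in\mathbb R$. It is critical exactly when
\[
\max_{x\in K^-}(\eta\operatorname{Re}x+t\operatorname{Im}x)=\max_{x\in K^+}(\eta\operatorname{Re}x+t\operatorname{Im}x).
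\]
The left side is strictly decreasing in $t$ and the right side is strictly increasing. So there is at most one solution for each $\eta$. It follows that $H_K$ is not constant, and that its only critical points are its global maximizer and its global minimizer.

Now let $a$ and $\tau$ be as in the lemma. By~\eqref{eq:shift},
\[
H_s(\theta):=H_{K-se^{ia}}(\theta)=H_K(\theta)-\sigma_\omega s\cos(\theta-a).
\]
Thus $a$ is a critical point of $H_s$ for every $s$. Consider the set of $s\in[0,\tau)$ for which $a$ maximizes $H_s$, and the set for which $a$ minimizes $H_s$. Both are closed in $[0,\tau)$. By the previous paragraph, they are disjoint and cover $[0,\tau)$. The first contains $0$, so by connectedness it is all of $[0,\tau)$. Hence
\[
\Phi_\omega(K-se^{ia})=H_s(a)=\Phi_\omega(K)-\sigma_\omega s
\]
for $s<\tau$, and by continuity for $s=\tau$. \qed

\section{Construction of the Lossless Estimate}\label{ap:report}

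We prove Lemma~\ref{lem:report}. Here $\omega=\alpha$. Rotate so that $0$ maximizes $H_K$. Let $F$ be the closure of the set of points $x\in K$ such that $\ip{x}{e^{i\theta}}=h_K(\theta)$ for some $\theta\in(-\alpha,\alpha)$. Then $h_F=h_K$ on $(-\alpha,\alpha)$, so $\Phi_\alpha(F)\ge H_K(0)=\Phi_\alpha(K)$. Equality holds by monotonicity. To find $y$, we enclose $F$ in a triangle and the triangle in a disc.

\paragraph*{Conditions at the maximum:}
By~\eqref{eq:deriv}, $h_K(\alpha)=h_K(-\alpha)$. Call this value $c$. By the theorem of \citet{Danskin:66}, $h_K$ has a right derivative at every $\theta$, equal to the largest value of $\ip{x}{ie^{i\theta}}$ among the points $x\in K$ that attain $h_K(\theta)$. Let $b_\pm$ be the right derivatives at $\pm\alpha$. Then both points
\[
x_\pm=e^{\pm i\alpha}(c+ib_\pm)
\]
belong to $K$. By~\eqref{eq:deriv}, $2\alpha H_K'(a)=(b_+-b_-)a+o(a)$ as $a\downarrow0$. Since $0$ is a maximizer, $b_+\le b_-$.

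\paragraph*{An enclosing triangle:}
Put $A=c/\cos\alpha$ and $e_\pm=\pm ie^{\pm i\alpha}$. The set $K$ lies in the wedge given by $\ip{x}{e^{i\alpha}}\le c$ and $\ip{x}{e^{-i\alpha}}\le c$, which is
\[
\{A+se_++te_-:\ s,t\ge0\}.
\]
From $A=e^{\pm i\alpha}(c\mp ic\tan\alpha)$ we get $x_\pm=A+\ell_\pm e_\pm$, where $\ell_\pm=c\tan\alpha\pm b_\pm$. Both points lie in the wedge, so $\ell_\pm\ge0$. Thus
\begin{equation}\label{eq:chain}
-c\tan\alpha\le b_+\le b_-\le c\tan\alpha .
\end{equation}

Suppose that $x=A+se_++te_-\in K$ attains $h_K(\theta)$, with $|\theta|<\alpha$. The numbers $P_\pm=-\ip{e_\pm}{e^{i\theta}}=\sin(\alpha\mp\theta)$ are positive. Comparing $x$ with $x_+$ and with $x_-$ gives
\[
sP_++tP_-\le\min\{\ell_+P_+,\ \ell_-P_-\}=:\mu .
\]
If $\mu=0$, then $x=A$. Otherwise,
\[
\frac{s}{\ell_+}+\frac{t}{\ell_-}\le\frac{sP_++tP_-}{\mu}\le1 .
\]
In both cases $x$ lies in the closed, possibly degenerate, triangle with vertices $A,x_+,x_-$. Hence so does $F$.

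\paragraph*{An enclosing disc:}
Define
\[
y=\frac{c+ib_+}{\cos\alpha},\qquad X_\pm=e^{\pm i\alpha}\,y\cos\alpha .
\]
Then $X_+=x_+$ and $X_-=A+(c\tan\alpha-b_+)e_-$. By~\eqref{eq:chain}, $x_-$ lies on the segment from $A$ to $X_-$. So $F$ lies in the triangle with vertices $A,X_+,X_-$.

Consider the convex set
\[
S=\bigl\{x:\ \|x\|^2\le\ip{x}{y},\ \ \ip{x}{y}\ge\|y\|^2\cos^2\alpha\bigr\}.
\]
The points $X_\pm$ satisfy both conditions with equality. Since $A=\operatorname{Re}y$, and $|b_+|\le c\tan\alpha$ by~\eqref{eq:chain},
\[
\|A\|^2=\ip{A}{y}=\frac{c^2}{\cos^2\alpha}\ge c^2+b_+^2=\|y\|^2\cos^2\alpha .
\]
So $A\in S$, and therefore $F\subseteq S$. For $x\in S$,
\[
\|x-y\|^2\le\|y\|^2-\ip{x}{y}\le\beta^2\|y\|^2 .
\]
Finally, the Cauchy--Schwarz inequality, applied to the two conditions defining $S$, gives $(1-\beta^2)\|y\|\le\|x\|\le\|y\|$. \qed

\end{document}
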